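# Generalization Ability of Wide Neural Networks at 100% Training Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Xu, Chen and Lin conjectured that, when the signal is strong, stopping a neural network at 100% training accuracy acts as nearly optimal early stopping. We study this question for wide two-layer ReLU networks trained with the cross-entropy loss in dimension $d\ge3$. The classes meet along a smooth boundary, and each of the $n$ labels is flipped with probability $p$, where $\mathrm{polylog}(n)/n\le p\le n^{-3/(d+2)}$. Put $\nu=\frac{(d-1)(d-2)}{d(3d-2)}$. Up to logarithmic factors, we prove that: $i)$ from an explicit time on, the test error grows like $t^{\nu/(1-\nu)}$ until it reaches a plateau of height $n^{-1/d}p^{\nu}$; $ii)$ the training accuracy first reaches 100% on this plateau; $iii)$ an earlier stop gives a polynomially smaller error, so the conjecture fails in this range. Since $\nu\to1/3$ as $d\to\infty$, memorizing a fraction $p$ of wrong labels in high dimension costs about $p^{1/3}$ rather than $p$.

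*Keywords:* early stopping, label noise, learning curves, neural tangent kernel.

## 1 Introduction

Neural network classifiers are usually trained until every training label is fitted, and they often generalize well even when some labels are wrong [19]. This is hard to reconcile with the theory of the neural tangent kernel (NTK) [9]. Lai, Xu, Chen and Lin [13] proved for one-dimensional regression that an early-stopped wide network is minimax optimal, whereas an overfitted one is inconsistent on equally spaced data.

To explain the discrepancy, they distinguished three times: the best stopping time $t_{\rm opt}$, the time $t_{\rm label}$ at which the labels are fitted, and the time $t_{\rm loss}$ at which the loss is nearly zero. On the basis of experiments with corrupted labels, they conjectured that $t_{\rm label}$ is near $t_{\rm opt}$ for strong signals and near $t_{\rm loss}$ for weak ones. Deciding this requires two-sided bounds on the test error as a joint function of the sample size $n$, the corruption ratio $p$ and the training time $t$. For the cross-entropy loss, the dynamics is nonlinear even at infinite width.

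In this paper we obtain such bounds for strong signals. Up to logarithmic factors, the test error in the overfitting phase is

$$
E(t)=n^{-1/d}\,p^{\nu}\,\min\Big\{1,\frac{t}{t_{\rm mem}}\Big\}^{\frac{\nu}{1-\nu}},\qquad 
\nu=\frac{(d-1)(d-2)}{d(3d-2)},\quad t_{\rm mem}=n^{1+1/d}p^{-\nu}. \tag{1.1}
$$

Sections 2 and 3 reduce the network to a kernel flow. Section 4 states the main theorems, and Section 5 compares the three stopping rules.

### 1.1 Contributions

• *The overfitting curve.* We prove (1.1) with matching upper and lower bounds, simultaneously in $t$.

• *Wrong labels blur the decision boundary.* The final error exceeds $p$ by a power of $n$. Wrong labels hold down the output of the network, which limits how steeply it can cross the class boundary. The errors that prove our lower bound all lie along that boundary.

• *Full training accuracy is not implicit early stopping.* Some training point stays misclassified until time $t_{\rm mem}$, up to a logarithmic factor. Hence $t_{\rm label}$ and $t_{\rm loss}$ give the same rate, and $t_{\rm opt}$ gives a better one.

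### 1.2 Related works

At a fixed noise level and in fixed dimension, kernel interpolation is inconsistent [5, 8, 18], while early-stopped networks are consistent [10]. Mallinar et al. [14] observed that interpolating networks overfit in a "tempered" way. Kornowski et al. [12] bounded the error of univariate networks above and below by powers of the noise level. Boncoraglio and Zdeborová [3] determined when early stopping helps square-loss kernel flows in the proportional limit, where $n/d$ is fixed. These works do not cover a vanishing noise level at a class boundary without a gap.

The closest work is that of Paccolat, Spigler and Wyart [17]; see also [16]. By a scaling argument, they predicted the rate $n^{-d/(3d-2)}$ for support vector machines and lazy networks on *noiseless* labels. This is the plateau of (1.1) at $p=1/n$, and our scales $\Delta$ and $r$ below extend theirs. We know of no earlier statement, rigorous or heuristic, of the dependence on $p$ and $t$.

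Several tools are borrowed. Comparison inequalities for logistic regression appear in [11], and bump constructions in [18]. Lemma A.3 adapts the estimates for functions with scattered zeros in [15]. Our upper bound combines adaptive dyadic partitions [2] with the near-field and far-field splitting of multipole methods [7].

**Notation.** The constants $c,C>0$ depend only on $d$ and on $\mu,\varphi$ defined below. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for large $n$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Thus *these symbols hide logarithmic factors*. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $p$.

Fix $d\ge3$ and $\mathcal X=[0,1]^d$. Let $\mu$ be a distribution on $\mathcal X$ whose density lies between two positive constants. Let $\varphi\in C^\infty(\mathbb R^d)$. We assume that the class boundary $\Gamma=\{\varphi=0\}\cap\mathcal X$ meets the interior of $\mathcal X$, and that $\nabla\varphi\neq0$ on $\Gamma$. The true label is $y_\star=\operatorname{sign}\varphi$.

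We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, where $x_i\sim\mu$ and $y_i$ is $y_\star(x_i)$ flipped independently with probability $p$. Let $Z$ be the set of inputs whose label was flipped, and call the other inputs *clean*. The test error is

$$\mathcal E(f)=\mu\{y_\star f\le0\}.$$

Apart from ties, the excess classification risk is $(1-2p)\mathcal E(f)$.

## 2 Neural tangent kernel and its regularity properties

We use the network and the mirrored initialization of [13]:

$$f^m(x)=\frac1{\sqrt m}\sum_{j=1}^{2m}a_j\max\{\langle w_j,x\rangle+b_j,0\}+b .$$

Initially $b=0$, the vectors $(a_j,w_j,b_j)$ for $j\le m$ are independent standard Gaussians, and $(a_{j+m},w_{j+m},b_{j+m})=(-a_j,w_j,b_j)$. All parameters follow the gradient flow of

$$\hat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i)}\big).$$

We write $f^m_t$ for the network at time $t$, so that $f_0^m=0$. On $\mathcal X$, its NTK is

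$$K(x,x')=1+\frac2\pi\Big(\pi-\arctan\frac{D}{1+\langle x,x'\rangle}\Big)(1+\langle x,x'\rangle)+\frac D\pi, \tag{2.1}$$

where $D^2=(1+|x'|^2)|x-x'|^2-\langle x-x',x'\rangle^2$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$, with norm $\|\cdot\|$, and put $s=(d+1)/2$.

**Proposition 2.1** (Regularity of $K$).

$i)$ *$\mathcal H=H^s(\mathcal X)$, with equivalent norms.*

$ii)$ *$K(\cdot,x')$ is Lipschitz, uniformly in $x'$.*

$iii)$ *For $x_0\ne x'$ in $\mathcal X$ and $k\in\mathbb N$, some polynomial of degree at most $k$ is within $C2^{-k}$ of $K(\cdot,x')$ on $\{x\in\mathcal X:|x-x_0|\le c|x_0-x'|\}$.*

The proof is in Appendix B. Our analysis of the kernel flow uses no other property of $K$.

## 3 The network converges to the kernel flow uniformly

Let $f_t$ be the gradient flow of $\hat{\mathcal L}$ in $\mathcal H$, started at $f_0=0$. It has the form

$$f_t=\sum_{i=1}^n\alpha_i(t)\,y_iK(\cdot,x_i),\qquad \alpha_i(t)=\frac1n\int_0^t\frac{dt'}{1+e^{y_if_{t'}(x_i)}}\in\Big[0,\frac tn\Big]. \tag{3.1}$$

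For $g\in\mathcal H$, convexity gives $\frac{d}{dt}\frac12\|f_t-g\|^2\le\hat{\mathcal L}(g)-\hat{\mathcal L}(f_t)$. Since $\hat{\mathcal L}(f_t)$ is non-increasing, integration yields

$$\tfrac12\|f_t-g\|^2+t\hat{\mathcal L}(f_t)\le\tfrac12\|g\|^2+t\hat{\mathcal L}(g). \tag{3.2}$$

In particular,

$$\|f_t\|^2+t\hat{\mathcal L}(f_t)\le4\big(\|g\|^2+t\hat{\mathcal L}(g)\big). \tag{3.3}$$

**Proposition 3.1.** *For fixed data and fixed $t_1<\infty$, we have $\sup_{0<t\le t_1}t^{-1}\|f^m_t-f_t\|_\infty\to0$ in probability as $m\to\infty$.*

*Proof.* The logistic loss is 1-Lipschitz, so $\theta_j=(a_j,w_j,b_j)$ satisfies $|\dot\theta_j|\le Cm^{-1/2}|\theta_j|$. Up to time $t_1$, the largest displacement of a neuron is therefore $O_{\mathbf P}(\sqrt{\log m/m})$.

The supplement of [13] proves the following in its lemmas on the kernel at and near initialization. The kernel $\langle\nabla_\theta f^m(x),\nabla_\theta f^m(x')\rangle$ converges to $K(x,x')$ in probability, uniformly over $x,x'\in\mathcal X$ and over all parameters with $\max_j|\theta_j-\theta_j(0)|\le m^{-1/3}$.

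Let $\varepsilon_m$ be the largest kernel error along the flow up to time $t_1$. Then $\varepsilon_m\to0$ in probability, and

$$\|f^m_t-f_t\|_\infty\le\int_0^t\big(\varepsilon_m+C\|f^m_{t'}-f_{t'}\|_\infty\big)\,dt' .$$

Grönwall's inequality gives $\|f^m_t-f_t\|_\infty\le\varepsilon_mte^{Ct_1}$. ∎

Below, "sufficiently wide" means $m\ge m_0(n,p)$. By dominated convergence over the data, $m_0$ can be chosen non-random.

## 4 The generalization performance of wide neural networks under label noise

**Assumption 1** (Strong signal). $(\log n)^{C_0}/n\le p\le n^{-3/(d+2)}$.

Put $\lambda=(\log n)^{C_1}$. Here $C_1$ is a sufficiently large constant, and $C_0$ is sufficiently large in terms of $C_1$. With $E(t)$ and $t_{\rm mem}$ as in (1.1), define

$$G=\min\big\{np,\ p^{-\frac{d-2}{2d}}\big\},\qquad t_0=G^{-(1-\nu)}\,t_{\rm mem}.$$

We follow the training up to time $n^4$. Any larger fixed power of $n$ would work equally well.

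### 4.1 Wrong labels blur the decision boundary

**Theorem 4.1** (The overfitting curve). *Suppose that Assumption 1 holds and that the network is sufficiently wide. With high probability,*

$i)$ *$\mathcal E(f^m_t)\lesssim E(t)$ for all $t_0\le t\le n^4$;*

$ii)$ *$\mathcal E(f^m_t)\gtrsim E(t)$ for all $\lambda t_0\le t\le n^4$.*

The proof is in Appendix C. The exponents come from the following heuristic balance.

Suppose that $f$ crosses $\Gamma$ with slope $1/\Delta$ and returns to a moderate height at distance $W$ from $\Gamma$. This costs $W^{2-d}/\Delta^2$ in squared norm. The $n\Delta$ inputs within $\Delta$ of $\Gamma$ have spacing $r=(n\Delta)^{-1/(d-1)}$, and fitting them individually costs $1/r$ each. The wrong labels within $W$ of $\Gamma$ contribute $pW^2/\Delta$ to the loss, and (3.3) weights the loss by $t$. Equating the three costs gives

$$\frac{W^{2-d}}{\Delta^2}=\frac{n\Delta}{r}=\frac{t\,pW^2}{\Delta}. \tag{4.1}$$

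As $t$ grows, $W$ shrinks and $\Delta$ increases. This stops at time $t_{\rm mem}$, when $W$ reaches the spacing $(np)^{-1/d}$ of the wrong labels.

### 4.2 Full training accuracy arrives after the damage

Theorem 4.1 leaves open whether the network fits all labels much earlier, with tiny margins. This is the mechanism suggested in [13]. The next theorem rules it out.

**Theorem 4.2** (Labels are fitted late). *Suppose that Assumption 1 holds and that the network is sufficiently wide. With high probability, $\min_iy_if^m_t(x_i)<0$ for every $0<t\le t_{\rm mem}/\lambda$.*

The proof is in Appendix D.

## 5 Why networks with full training accuracy generalize

### 5.1 Comparison of the stopping rules

Define

$$t_{\rm label}=\inf\{t:\min_iy_if_t^m(x_i)>0\},\qquad t_{\rm loss}=\inf\{t:\hat{\mathcal L}(f_t^m)\le n^{-2}\}.$$

Let $t_{\rm opt}$ be any time in $[0,n^4]$ at which the test error is at most twice its infimum over that interval.

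**Corollary 5.1.** *Under the assumptions of Theorem 4.1, with high probability,*

$$\mathcal E(f^m_{t_{\rm label}})\asymp\mathcal E(f^m_{t_{\rm loss}})\asymp n^{-1/d}p^\nu,\qquad 
\mathcal E(f^m_{t_{\rm opt}})\lesssim G^{-\nu}n^{-1/d}p^\nu,\qquad t_{\rm label}\gtrsim G^{1-\nu}\,t_{\rm opt}.$$

*Proof.* Lemma C.2 gives $\hat{\mathcal L}(f_{n^4})\lesssim n^{-3}$. By Proposition 3.1 and Theorem 4.2,

$$\lambda t_0\le t_{\rm mem}/\lambda\le t_{\rm label}\le t_{\rm loss}\le n^4 .$$

Theorem 4.1 now gives the first claim. Its part $i)$ at $t=t_0$ gives the second.

For the third claim, either $t_{\rm opt}\le\lambda t_0$, or part $ii)$ gives $E(t_{\rm opt})\lesssim E(t_0)$. Since $G$ exceeds a large power of $\log n$, both alternatives imply $t_{\rm opt}\lesssim t_0$. ∎

### 5.2 The role of the signal strength

If $p=n^{-a}$ with $3/(d+2)\le a<1$, then $G$ is a positive power of $n$. So $t_{\rm label}$ is polynomially later and polynomially worse than $t_{\rm opt}$, although the noise level tends to zero.

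For example, take $d=10$ and $p=n^{-1/2}$, and ignore logarithms. The error at time $n^{1.08}$ is at most $n^{-0.28}$. The labels are not fitted before time $n^{43/35}\approx n^{1.23}$, and the error is then $n^{-8/35}\approx n^{-0.23}$.

The corollary also shows why such a network can look optimally stopped. The difference between the errors at $t_{\rm label}$ and $t_{\rm opt}$ is of order $n^{-1/d}p^\nu$. It is small for strong signals and increases with $p$, which agrees qualitatively with the experiments in [13]. However, it is small because both errors are small, and training on to $t_{\rm loss}$ keeps the same rate.

## 6 Discussion and conclusion

We determined the overfitting curve of a wide ReLU classifier under weak label noise, and showed that 100% training accuracy is first reached on its final plateau. In this regime, implicit early stopping does not explain the rate at which the network generalizes.

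The results are sharp only up to logarithms, and they concern the lazy regime without a quantitative bound on the width. We bound $t_{\rm opt}$ and its error only from above, and we do not determine the exact order of $t_{\rm label}$. The conjecture of [13] is not decided here for $p=0$, for $p>n^{-3/(d+2)}$, for $d\le2$, or for the square loss.

## Appendix A Sobolev spaces and the sample

For a cube $Q$ of side $\ell$, let $e_f(Q)$ be the squared Sobolev–Slobodeckij seminorm of order $s$ of $f$ on $Q$. For cubes with bounded overlap, $\sum_Qe_f(Q)\le C\|f\|_{H^s}^2$. The Bramble–Hilbert lemma [6], the Sobolev embedding and the relation $2s-d=1$ give a polynomial $P_Q$ of degree less than $s$ with

$$\|f-P_Q\|_{L^\infty(Q)}\le C\,(\ell\, e_f(Q))^{1/2}. \tag{A.1}$$

Polynomials of degree less than $s$ satisfy

$$\|\nabla P\|_{L^\infty(Q)}\le C\ell^{-1}\|P\|_{L^\infty(Q)}. \tag{A.2}$$

The implicit function theorem has three consequences.

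- The layer $\{|\varphi|\le w\}\cap\mathcal X$ meets a ball of radius $\rho$ in volume at most $Cw\rho^{d-1}$.
- For $w\le1$, this layer is covered by $Cw^{1-d}$ balls of radius $w$.
- There is a smooth diffeomorphism $\Phi$ from $\Omega=[0,1]^{d-1}\times[-1,1]$ onto a subset of $\mathcal X$ with $\varphi(\Phi(u,z))=cz$.

We write $F=f\circ\Phi$. The map $f\mapsto F$ is bounded on every Sobolev space used below.

**Lemma A.1.** *Let $0<\ell\le1\le J$. Suppose that $g$ is smooth, that $|\partial^\gamma g|\le a\ell^{-|\gamma|}$ for $|\gamma|\le d$, and that $\nabla g=0$ outside a subset of $\mathcal X$ of volume $J\ell^d$. Then $\|g\|^2\le Ca^2J/\ell$.*

*Proof.* Let $\bar g$ be the mean of $g$. By the Poincaré inequality,

$$\|g-\bar g\|_{H^1}\le CaJ^{1/2}\ell^{d/2-1},\qquad \|g-\bar g\|_{H^d}\le CaJ^{1/2}\ell^{-d/2}.$$

Now use $\|\cdot\|_{H^s}^2\le C\|\cdot\|_{H^1}\|\cdot\|_{H^d}$ and $|\bar g|\le a$. ∎

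We fix three smooth functions:

- $\eta:\mathbb R^d\to[0,1]$ is supported in the open unit ball, with $\eta(0)=1$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
- $\tau:\mathbb R\to[-1,1]$ is odd, non-decreasing, and equal to $1$ on $[1,\infty)$.

For $W\le1$, put $\varphi_W=\varphi\,\chi(\varphi/W)$ and $\tau_W=\tau(\varphi/W)$. Lemma A.1 gives

$$\|\varphi_W\|^2\le CW^{2-d},\qquad\|\tau_W\|^2\le CW^{-d}. \tag{A.3}$$

For disjoint balls with centres $x_j$ and radii $\rho_j\in[\frac1{2n},1]$, we group the radii dyadically and apply Lemma A.1 to each of the $O(\log n)$ groups. This gives

$$\Big\|\sum_j\pm\eta\big((\cdot-x_j)/\rho_j\big)\Big\|^2\lesssim\sum_j\rho_j^{-1}. \tag{A.4}$$

Let $L=(np)^{-1/d}$, and let $\mu_n$ be the empirical distribution of the inputs.

**Lemma A.2.** *With high probability, the following statements hold.*

(S1) *If $S$ is the intersection of $\mathcal X$ with a ball or with a layer $\{|\varphi|\le w\}$, then $|Z\cap S|\lesssim1+np\operatorname{vol}(S)$ and $n\mu_n(S)\lesssim1+n\operatorname{vol}(S)$.*

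(S2) *Every cube in $\mathcal X$ of side $\ell\ge L\log n$ contains at least $c\,np\ell^d$ inputs of each label. The image under $\Phi$ of every box in $\Omega$ of volume at least $(\log n)^2/n$ contains an input.*

(S3) *For every cube $Q$ and every polynomial $P$ of degree at most $\lceil3\log_2n\rceil$, the set $S=Q\cap\{y_\star P\le3/4\}$ satisfies $\mu(S)\lesssim\mu_n(S)+1/n$.*

(S4) *The inputs are at least $1/n$ apart, and $\frac1n\sum_iy_i\varphi(x_i)\ge c$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1]. For a class of VC dimension $k$, with probability at least $1-1/n$, each of the true and empirical probabilities of every set is at most twice the other plus $Ck\log n/n$.

All classes in (S1)–(S3) have VC dimension $\lesssim1$, and each label has conditional probability at least $p$ everywhere. This proves (S1)–(S3). A union bound over pairs, using $d\ge3$, and Hoeffding's inequality prove (S4). ∎

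From now on we work on this event. The next lemma says that wrong labels hold a function down.

**Lemma A.3.** *Let $\Lambda_f(Q)=\frac1n\sum_{x_i\in Q}\max\{-y_if(x_i),0\}$. For every $f\in\mathcal H$ and every cube $Q\subset\mathcal X$ of side $\ell\ge L\log n$,*

$$\|f\|_{L^\infty(Q)}\le C\Big((\ell\, e_f(Q))^{1/2}+\frac{\Lambda_f(Q)}{p\ell^d}\Big).$$

*Proof.* Divide $Q$ into $J_0^d$ equal subcubes, where $J_0$ is a large constant. By (A.2), a polynomial of degree less than $s$ reaches half of its maximum modulus over $Q$ on any set that meets every subcube.

The proof of (S2) also applies to cubes of side $\ell/J_0$, because $np(\ell/J_0)^d\ge(\log n/J_0)^d\gg\log n$. We include these cubes in the event (S2).

On each subcube, either $f$ has a zero or it has constant sign. In the second case, at least $c\,np\ell^d$ inputs in the subcube have the opposite label. In both cases the subcube contains a point where $|f|\le C\Lambda_f(Q)/(p\ell^d)$. We evaluate $P_Q$ at these points and use (A.1) twice. ∎

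## Appendix B Proof of Section 2

*Proof of Proposition 2.1.* $i)$ Put $\tilde x=(x,1)$. Then

$$K(x,x')=1+|\tilde x||\tilde x'|\,\Theta\Big(\frac{\langle\tilde x,\tilde x'\rangle}{|\tilde x||\tilde x'|}\Big),\qquad\Theta(u)=\frac2\pi u(\pi-\arccos u)+\frac1\pi\sqrt{1-u^2}.$$

By [1, Proposition 5], the eigenvalue of $\Theta$ on spherical harmonics of degree $k$ on $\mathbb S^d$ is positive for $k=0,1$, zero for odd $k\ge3$, and asymptotic to $Ck^{-(d+1)}$ for even $k$. Every even eigenvalue is positive, because every even Taylor coefficient of $\Theta$ is positive.

The RKHS of $\Theta$ is thus the sum of the even part of $H^s(\mathbb S^d)$ and the linear functions. The map $x\mapsto\tilde x/|\tilde x|$ embeds $\mathcal X$ smoothly in an open hemisphere. Every $H^s$ function on its image has an even $H^s$ extension to the sphere. Multiplication by $|\tilde x|$ and addition of constants preserve $H^s(\mathcal X)$, which proves the claim.

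$ii)$ As a function of $x-x'$, $D$ is a norm, uniformly equivalent to the Euclidean norm. Also $1+\langle x,x'\rangle\ge1$ on $\mathcal X$. The claim follows from (2.1).

$iii)$ Let $x\in\mathbb C^d$ with $|x-x_0|\le2c|x_0-x'|$. The polynomials $D^2$ and $1+\langle x,x'\rangle$ differ from their positive values at $x_0$ by a relative error at most $Cc$. For small $c$, $D$ therefore has a holomorphic branch, and $D/(1+\langle x,x'\rangle)$ stays in the sector $|\arg|\le\pi/4$. In this sector, $\arctan$ is bounded and holomorphic.

Hence $K(\cdot,x')$ extends to a bounded holomorphic function on this complex ball. Cauchy's estimates on complex lines through $x_0$ bound the Taylor remainder by $C2^{-k}$ on the ball of half the radius. ∎

## Appendix C Proof of Theorem 4.1

We parametrize the solutions of (4.1) by $q\in[q_0,p]$, where

$$q_0=p/G=\max\big\{1/n,\ p^{(3d-2)/(2d)}\big\}.$$

Define

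$$W=(nq)^{-1/d},\quad\Delta=n^{-1/d}q^\nu,\quad N=n\Delta,\quad r=N^{-\frac1{d-1}},\quad B=r^{-d/2},\quad T=t_{\rm mem}(q/p)^{1-\nu}.$$

Then $L\le W\le1$, $\Delta\le n^{-1/d}\le r$, and $1\le B^2\le n$. Substitution gives

$$B^2=\frac Nr=\frac{W^{2-d}}{\Delta^2}=\frac{TpW^2}{\Delta},\qquad\frac\Delta r=q^{\frac{d-2}{3d-2}},\qquad\frac rW=q^{\frac2{3d-2}}. \tag{C.1}$$

The last two ratios are at most $n^{-c}$. Since $pW^2/\Delta^2=p\,q^{-2d/(3d-2)}$, we also have

$$\frac{B^2}{T}=\frac{pW^2}{\Delta}\le\Delta\,(q_0/q)^{2/3}. \tag{C.2}$$

Put $A=n^{1/d^2}$. For $d\ge3$,

$$\nu+\frac2d\ \ge\ \frac13+\frac{11}{9d}\ \ge\ \frac{(d+1)(d+2)}{3d^2}.$$

Assumption 1 therefore gives $\Delta/W^2=n^{1/d}q^{\nu+2/d}\le1/A$. Together with (C.1) and (C.2), this yields

$$TpA\le B^2,\qquad A^2W^{-d-1}\le B^2,\qquad p\le\Delta/A,\qquad(rA)^{-d}\le N. \tag{C.3}$$

Let $\mathcal Q=\{2^{-j}p:j\ge0\}\cap[q_0,p]$. The theorem follows from three lemmas, which hold with high probability for all $q\in\mathcal Q$ simultaneously.

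**Lemma C.1** (A comparison function). *Let $Z'=\emptyset$, or let $q=p$ and $Z'=Z$. There is $\Psi\in\mathcal H$ with $\|\Psi\|\lesssim B$ such that:*

$i)$ *$y_i\Psi(x_i)\ge1$ whenever $x_i\notin Z\setminus Z'$;*

$ii)$ *$\frac Tn\sum_{x_i\in Z\setminus Z'}(1+|\Psi(x_i)|)\lesssim B^2$;*

$iii)$ *for each $\rho\in(0,1]$, the inputs with $y_i\Psi(x_i)<\rho/r$ are covered by $\lesssim N$ balls of radius $\rho$.*

**Lemma C.2** (Upper bound). *Let $0<t\le n^4$, and suppose that $t\le T$ or $q=p$. Then*

$$\|f_t\|^2+t\hat{\mathcal L}(f_t)\lesssim B^2,\qquad\mu\{y_\star f_t\le1/2\}\lesssim\hat{\mathcal L}(f_t)+\Delta .$$

**Lemma C.3** (Lower bound). *Suppose that $\|f\|^2+T\hat{\mathcal L}(f)\lesssim B^2$ and $q\ge\lambda q_0$, where $C_1$ is large in terms of the hidden exponent. Then $\mu\{y_\star f\le-1/2\}\gtrsim\Delta$.*

*Proof of Theorem 4.1.* Given $t\in[t_0,n^4]$, take the smallest $q\in\mathcal Q$ with $T\ge t$, or $q=p$ if there is none. Then $t\ge T/2$ and $E(t)\le\Delta\le2E(t)$.

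Lemma C.2 and (C.2) give $\mu\{y_\star f_t\le1/2\}\lesssim\Delta$. If $t\ge\lambda t_0$, then $q\ge\lambda q_0$, and Lemma C.3 gives $\mu\{y_\star f_t\le-1/2\}\gtrsim\Delta$.

By Proposition 3.1, we may assume that $\|f^m_t-f_t\|_\infty\le1/2$ for all $t\le n^4$. Then $\mathcal E(f^m_t)$ lies between these two measures. ∎

### C.1 Proof of Lemma C.1

*Step 1: holes at the points of $Z'$.* Put $v(x)=\min\{1,\operatorname{dist}(x,Z')/W\}$, with $v=1$ if $Z'$ is empty. Let $\ell$ range over the numbers $2^{-j}W\ge1/(2n)$, $j\ge0$, and define

$$V_\ell(x)=\prod_{x_j\in Z'}\big(1-\eta((x-x_j)/\ell)\big),\qquad V=\sum_\ell\frac\ell WV_\ell .$$

Then $0\le V\le2$, and $V=0$ on $Z'$. At a clean input $x_i$, (S4) provides a scale $\ell\in(Wv(x_i)/2,\,Wv(x_i)]$. For this scale $V_\ell(x_i)=1$, so $V(x_i)\ge v(x_i)/2$. Define

$$\Psi_0=\Delta^{-1}\varphi_WV+A\tau_WV+2\tau_W .$$

Each term has the sign of $\varphi$ or vanishes.

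Suppose that $Z'=Z$, so that $W=L$. By (S1), the number of points of $Z$ is $\lesssim1$ in each ball of radius $W$, $\lesssim W^{1-d}$ in the layer $\{|\varphi|\le CW\}$, and $\lesssim W^{-d}$ in total. In particular $|\partial^\gamma V_\ell|\lesssim\ell^{-|\gamma|}$ for $|\gamma|\le d$. Lemma A.1 gives

$$\|\varphi_W(1-V_\ell)\|^2\lesssim W^{3-d}/\ell,\qquad\|\tau_W(1-V_\ell)\|^2\lesssim W^{-d}/\ell .$$

Summing with the weights $\ell/W$ and using (A.3), we obtain $\|\varphi_WV\|^2\lesssim W^{2-d}$ and $\|\tau_WV\|^2\lesssim W^{-d-1}$. If $Z'=\emptyset$, then $V$ is constant and these bounds follow directly from (A.3). By (C.1) and (C.3), $\|\Psi_0\|\lesssim B$ in both cases.

*Step 2: bumps.* Let $I$ be the set of clean inputs with $|\varphi(x_i)|v(x_i)<4\Delta$. Define

$$\rho_i=\tfrac12\min\{r,\operatorname{dist}(x_i,I\setminus\{x_i\})\}\quad(x_i\in I),\qquad \rho_j'=\tfrac12\min\{1,\min_{i\ne j}|x_i-x_j|\}\quad(x_j\in Z'),$$

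and

$$\Psi=\Psi_0+\sum_{x_i\in I}y_i\,\eta\Big(\frac{\cdot-x_i}{\rho_i}\Big)+4\sum_{x_j\in Z'}y_j\,\eta\Big(\frac{\cdot-x_j}{\rho'_j}\Big).$$

Within each sum, the supports are disjoint. We bound the right-hand side of (A.4) in unconditional expectation.

The second sum occurs only for $q=p$, when $T=n/\Delta$. For $\rho<1/2$ we have $\mathbf P(\rho'_j<\rho\mid x_j\in Z)\le Cn\rho^d$. Hence

$$\mathbf E\sum_{x_j\in Z'}1/\rho'_j\le Cnp\,n^{1/d}\le CTp\le CB^2 .$$

For the first sum, note that $\mathbf P(v(x)<a)\le Ca^d$ for each fixed $x$. This remains true after conditioning on one or two inputs being clean and on their positions. Put $\omega(x)=\min\{1,\Delta/|\varphi(x)|\}^{d/2}$. A clean input at $x$ belongs to $I$ with probability at most $C\omega(x)^2$. Two clean inputs at $x,x'$ both belong to $I$ with probability at most

$$C\min\{\omega(x)^2,\omega(x')^2\}\le C\omega(x)\omega(x').$$

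Since $d/2>1$, the integral of $\omega$ over the part of $\mathcal X$ in a ball of radius $\rho$ is at most $C\Delta\rho^{d-1}$. Splitting the distances dyadically, we get

$$\mathbf E\sum_{x_i\in I}\frac1{\rho_i}\le\frac{Cn}r\int\omega+Cn^2\iint_{|x-x'|\le r}\frac{\omega(x)\omega(x')}{|x-x'|}\,dx\,dx'\le C\Big(\frac Nr+N^2r^{d-2}\Big)\le CB^2 .$$

By Markov's inequality, with high probability both sums are at most $B^2\log^2n$ for all $O(\log n)$ choices of $(q,Z')$. Thus $\|\Psi\|\lesssim B$.

*Step 3: properties $i)$ and $ii)$.* On $Z'$ we have $V=0$, so $y_j\Psi(x_j)\ge4-2-1=1$. The last sum in $\Psi$ vanishes at clean inputs. If $x_i\in I$, then $y_i\Psi(x_i)=|\Psi_0(x_i)|+1$.

If $x_i$ is clean and not in $I$, then $|\Psi_0(x_i)|\ge2$. This comes from the first term of $\Psi_0$ when $|\varphi(x_i)|<W$, and from the third term otherwise. Hence every clean input satisfies

$$y_i\Psi(x_i)\ge\max\{1,|\Psi_0(x_i)|/2\}. \tag{C.4}$$

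This proves $i)$.

For $ii)$, we have $|\Psi|\le CA+C(W/\Delta)\mathbf 1_{\{|\varphi|\le2W\}}$. By (S1), the quantity in $ii)$ is $\lesssim TpA+TpW^2/\Delta\le2B^2$.

*Step 4: property $iii)$.* Since $|Z|\lesssim np\le N$, it suffices to cover the clean inputs with $y_i\Psi(x_i)<\rho/r$. By (C.4), they exist only if $\rho>r$, and they satisfy $|\Psi_0(x_i)|<2\rho/r$.

If $|\varphi(x_i)|\ge W$, then $v(x_i)<\zeta:=4\rho/(rA)$. When $\zeta>1$, all of $\mathcal X$ is covered by $C\rho^{-d}\le C(rA)^{-d}\le CN$ balls. When $\zeta\le1$, the input lies within $\zeta W$ of $Z'$. The number of balls needed is then at most

$$C|Z'|(1+\zeta W/\rho)^d\lesssim|Z'|+(rA)^{-d}\lesssim N .$$

If $|\varphi(x_i)|<W$, then $|\varphi(x_i)|v(x_i)<4\rho\Delta/r$. The inputs with $|\varphi(x_i)|\le4\rho$ are covered by $C\rho^{1-d}\le CN$ balls. Each remaining input lies within $W\Delta/r$ of a point of $Z'\cap\{|\varphi|\le CW\}$. There are $\lesssim W^{1-d}$ such points, so the number of further balls needed is

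$$\lesssim W^{1-d}\Big(1+\frac{W\Delta}{r^2}\Big)^d\lesssim N+N\,\frac Wr\Big(\frac\Delta r\Big)^d=N+Nq^{\frac{d(d-2)-2}{3d-2}}\le2N .\qquad∎$$

### C.2 Proof of Lemma C.2

Take $\Psi$ from Lemma C.1, with $Z'=\emptyset$ if $t\le T$ and $Z'=Z$ otherwise. Put $g=4(\log n)\Psi$. Since $\log(1+e^{-a})\le\min\{e^{-a},1+|a|\}$, properties $i)$ and $ii)$ give $t\hat{\mathcal L}(g)\lesssim B^2$. The first claim follows from (3.3).

By (3.1), $\sum_i\alpha_iy_i\Psi(x_i)=\langle f_t,\Psi\rangle_{\mathcal H}\lesssim B^2$. The terms from $Z\setminus Z'$ are controlled by $\alpha_i\le t/n$ and $ii)$. All other terms have $y_i\Psi(x_i)\ge1$. Therefore

$$\sum_i\alpha_i\big(1+|\Psi(x_i)|\big)\lesssim B^2. \tag{C.5}$$

We use this to show that $f_t$ is close to a piecewise polynomial with $\lesssim N$ pieces.

For a dyadic cube $Q\subset\mathcal X$ with side $\rho$ and centre $x_Q$, let $Q^*$ be the ball of radius $C_*\rho$ about $x_Q$. The constant $C_*$ is chosen so that Proposition 2.1 $iii)$ applies on $Q$ whenever $x'\notin Q^*$. For a small constant $\varepsilon$, call $Q$ *heavy* if

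$$\rho\sum_{x_i\in Q^*}\alpha_i>\varepsilon .$$

Fix $\rho$. By Lemma C.1 $iii)$, there are $\lesssim N$ cubes of side $\rho$ for which $Q^*$ contains an input with $y_i\Psi(x_i)<\rho/r$. Every other heavy cube of side $\rho$ satisfies $\sum_{x_i\in Q^*}\alpha_i|\Psi(x_i)|\ge\varepsilon/r$. The balls $Q^*$ have bounded overlap, so by (C.5) there are $\lesssim B^2r=N$ such cubes.

Also $\sum_i\alpha_i\lesssim n$, so no cube of side less than $n^{-2}$ is heavy. The total number of heavy cubes is therefore $\lesssim N$. Starting from $\mathcal X$, we split heavy cubes until none remains. This gives a partition into $\lesssim N$ cubes.

Consider a cube $Q$ of the partition, and split the sum (3.1).

- For $x_i\in Q^*$, replace $K(\cdot,x_i)$ by the constant $K(x_Q,x_i)$. By Proposition 2.1 $ii)$, the total error is at most $C\varepsilon$.
- For $x_i\notin Q^*$, use Proposition 2.1 $iii)$ with $k=\lceil3\log_2n\rceil$. The total error is at most $Cn^{-3}\sum_i\alpha_i$.

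We obtain a polynomial $P$ of degree at most $k$ with $|f_t-P|\le1/4$ on $Q$. Within $Q$,

$$\{y_\star f_t\le1/2\}\subset\{y_\star P\le3/4\}\subset\{y_\star f_t\le1\}.$$

The event (S3) is uniform over cubes and polynomials, so we may sum it over this data-dependent partition. Since $\log(1+e^{-1})>1/4$,

$$\mu\{y_\star f_t\le1/2\}\lesssim\mu_n\{y_\star f_t\le1\}+\frac Nn\le4\hat{\mathcal L}(f_t)+\frac{|Z|}n+\Delta .$$

Finally, $|Z|/n\lesssim p\le\Delta$. ∎

### C.3 Proof of Lemma C.3

A *central cube* of side $\ell$ is a set $Q_0\times[-\ell/2,\ell/2]\subset\Omega$, where the base $Q_0\subset[0,1]^{d-1}$ is a dyadic cube of side $\ell$.

*Step 1: the slope across $\Gamma$.* We claim that there are $1\le\kappa\lesssim1$ and a set $U\subset[0,1]^{d-1}$ of volume at least $1/2$ such that

$$\|F\|_{H^s(\Omega)}\le\kappa B,\qquad\int_U|\partial_zF(u,z)|^2du\le\kappa^2/\Delta^2\quad\text{for }|z|\le W/2. \tag{C.6}$$

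Moreover, $U$ is a union of dyadic cubes of side at least $W$.

Take a dyadic $\ell\in[W\log n,2W\log n)$. If $\ell$ exceeds a small constant, then $B\lesssim1/\Delta$ by (C.1). In that case the trace theorem gives the claim with $U=[0,1]^{d-1}$, since $s\ge2$.

Otherwise, for each central cube $Q$ of side $\ell$, choose a cube $Q^+\subset\mathcal X$ of side $C\ell$ containing $\Phi(Q)$. These cubes have bounded overlap, so $\sum_Q\Lambda_f(Q^+)\le C\hat{\mathcal L}(f)$. At least half of the $\ell^{1-d}$ central cubes therefore satisfy

$$e_F(Q)+e_f(Q^+)\lesssim B^2W^{d-1},\qquad\Lambda_f(Q^+)\lesssim B^2W^{d-1}/T .$$

For these cubes, Lemma A.3 and (C.1) give

$$\|F\|_{L^\infty(Q)}+(\ell\, e_F(Q))^{1/2}\lesssim BW^{d/2}+\frac{B^2}{TpW}=\frac{2W}\Delta .$$

After $Q$ is rescaled to the unit cube, $F$ thus has $H^s$ norm $\lesssim W/\Delta$. By the trace theorem, the mean of $|\partial_zF(\cdot,z)|^2$ over the base of $Q$ is $\lesssim\Delta^{-2}$ for every $|z|\le\ell/2$. Let $U$ be the union of these bases. This proves (C.6).

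*Step 2: inputs very close to $\Gamma$.* Put $w=c_1\Delta/\kappa$, where the small constant $c_1$ is chosen below. Let $R$ be the smallest dyadic number with $nwR^{d-1}\ge(\log n)^2$. Then $r\le R\lesssim r$, so $2w\le R\le W$ by (C.1).

At least $R^{1-d}/2$ central cubes of side $R$ lie over $U$. By (S2), each contains a point $\Phi^{-1}(x_i)$ with $|z|\le w$. Select one such point in each cube.

By (C.2), the number of inputs with $y_if(x_i)<1$ is at most $4n\hat{\mathcal L}(f)\lesssim N\lambda^{-2/3}$. Since $R^{1-d}\gtrsim N$, this number is at most $R^{1-d}/8$ when $C_1$ is large. Applying Markov's inequality to both bounds in (C.6), we find at least $R^{1-d}/8$ cubes $Q$ such that

$$e_F(Q)\le8\kappa^2B^2R^{d-1},\qquad R^{-d}\int_Q|\partial_zF|^2\le8\kappa^2/\Delta^2,$$

and $|F|\ge1$ at the selected point.

*Step 3: each such cube contains a misclassified region.* Put $\rho=c_2/(\kappa^2B^2R^{d-1})$. Then $r\lesssim\rho\le R$, and $\rho\ge2w$ for large $n$. Choose a cube $Q'\subset Q$ of side $\rho$ that is symmetric about $z=0$ and contains the selected point. Let $P_Q,P_{Q'}$ be the polynomials given by (A.1) for $F$. For small $c_2$,

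$$\|F-P_{Q'}\|_{L^\infty(Q')}\le0.1,\qquad\|F-P_Q\|_{L^\infty(Q)}\lesssim1 .$$

On polynomials of degree less than $s$, consider the mean of $|P(u,z)-P(u,z')|$ over $(u,z),(u,z')\in Q$. This seminorm vanishes exactly when $\partial_zP=0$. By finite dimensionality and scaling, it is equivalent to $R\|\partial_zP\|_{L^\infty(Q)}$. The same mean for $F$ is at most $R^{1-d}\int_Q|\partial_zF|$. Hence

$$\|\partial_zP_Q\|_{L^\infty(Q)}\le C\kappa/\Delta+CR^{-1}\|F-P_Q\|_{L^\infty(Q)} .$$

By (A.2), we also have $\|\partial_z(P_{Q'}-P_Q)\|_{L^\infty(Q')}\lesssim1/r$. Since $\Delta/r\le n^{-c}$, it follows for large $n$ that $|\partial_zP_{Q'}|\le C\kappa/\Delta$ on $Q'$, with $C$ independent of $c_1$. Choose $c_1$ so that $P_{Q'}$ varies by at most $0.1$ along each segment $\{u\}\times[-w,w]$ in $Q'$.

The selected point shows that $\max_u|P_{Q'}(u,0)|\ge0.8$, where $u$ ranges over the base of $Q'$. By (A.2) on that base, $|P_{Q'}(u,0)|\ge0.7$ on a set of volume at least $c\rho^{d-1}$.

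For these $u$, the function $F$ has constant sign on $\{u\}\times[-w,w]$, and $|F|\ge1/2$ there. The true label changes sign at $z=0$, so $y_\star f\le-1/2$ on half of the segment. Summing over the cubes,

$$\mu\{y_\star f\le-1/2\}\ge cR^{1-d}\rho^{d-1}w\gtrsim\Delta .\qquad∎$$

## Appendix D Proof of Theorem 4.2

In this appendix, the exponents hidden in $\lesssim$ do not depend on $C_0$ or $C_1$. Fix $q\in\mathcal Q$ with $p/\lambda\le q<2p/\lambda$. Then $T\ge t_{\rm mem}/\lambda$ and $(L/W)^d\le2/\lambda$.

The proof compares two lemmas. The first says that a function fitting all labels must cross $\Gamma$ slowly relative to its norm. The second says that the flow does not.

**Lemma D.1.** *If $f\in\mathcal H$ and $y_if(x_i)\ge0$ for all $i$, then*

$$\|f\|_\infty\lesssim L^{1/2}\|f\|,\qquad\mu\{y_\star f\le1/2\}\gtrsim\min\big\{1,\ L^{1-d/2}/\|f\|\big\}.$$

**Lemma D.2.** *For every $t\in[\lambda,T]$ there is $\delta\in(0,\lambda^{-1/(d+1)}]$ such that*

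$$\|f_t\|\lesssim W^{1-d/2}/\delta,\qquad\mu\{y_\star f_t\le1/2\}\lesssim\delta .$$

*Proof of Theorem 4.2.* Put $h_t=f_t/t$, extended continuously by $h_0=\dot f_0$. Suppose that for some $t\in[0,T]$ we have $y_ih_t(x_i)\ge0$ for all $i$.

If $t\ge\lambda$, the two lemmas give

$$\delta\gtrsim\min\big\{1,(W/L)^{(d-2)/2}\delta\big\}\gtrsim\lambda^{1/(2d)}\delta .$$

This is impossible when $C_1$ is large.

Now let $t\le\lambda$. By (S4) and Taylor's formula, $\hat{\mathcal L}(a\varphi)\le\log2-ca+Ca^2$ for $a>0$. For $t>0$, apply (3.2) with $g=a\varphi$, where $a$ is a small multiple of $\min\{t,1\}$. This gives $\hat{\mathcal L}(f_t)\le\log2-c\min\{t,1\}$.

Since the loss is 1-Lipschitz, $\|h_t\|_\infty\ge c/\lambda$. By continuity, this also holds at $t=0$. On the other hand, (3.1) gives $\|h_t\|\le C$, so Lemma D.1 gives $\|h_t\|_\infty\lesssim(np)^{-1/(2d)}$. These two bounds are incompatible when $C_0$ is large.

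Thus $\min_iy_ih_t(x_i)<0$ on all of $[0,T]$. By compactness, this minimum is bounded above by a negative number depending only on the data. Proposition 3.1 transfers the strict inequality to $f_t^m/t$ for all $0<t\le T$. ∎

*Proof of Lemma D.1.* Tile $\mathcal X$ by cubes whose side lies between $L\log n$ and $2L\log n$, and apply Lemma A.3 with $\Lambda_f=0$. Taking the maximum over the cubes gives the first claim. Summing the squares gives $\|f\|_{L^2}\lesssim L^s\|f\|$.

By interpolation, $\|f\|_{H^j}\lesssim L^{s-j}\|f\|$ for $j=1,2$. The trace inequality then gives

$$\sup_{|z|\le1}\int|\partial_zF(u,z)|^2du\le C\|F\|_{H^1}\|F\|_{H^2}\lesssim L^{d-2}\|f\|^2 .$$

By Markov's inequality, there is $w\le1$ with $w\gtrsim\min\{1,L^{1-d/2}/\|f\|\}$ such that $\int_{-w}^w|\partial_zF(u,z)|\,dz\le1/2$ for at least half of all $u$.

For such $u$, take the half of $\{u\}\times[-w,w]$ on which $\operatorname{sign}(z)F(u,0)\le0$. On this half, $y_\star f\le1/2$. The second claim follows. ∎

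*Proof of Lemma D.2.* If $t\ge B^2/\Delta$, Lemma C.2 and (C.1) give the claim with $\delta=\Delta$.

Otherwise, put

$$W_t=\max\{W,t^{-1/(d+1)}\},\qquad\delta=(W_t^{2-d}/t)^{1/3}.$$

Then $\delta\le t^{-1/(d+1)}\le W_t$. If $W_t=W$, then $\delta\ge\Delta$ by (C.1), and $pW_t^2\le\delta^2$ by (C.2). If $W_t>W$, then $\delta=W_t$, and both inequalities are immediate.

Take $g=(\log n)(\varphi_{W_t}/\delta+\tau_{W_t})$. By (A.3), $\|g\|^2\lesssim W_t^{2-d}/\delta^2=t\delta$. The losses of $g$ are bounded as follows.

- A clean input with $|\varphi|\ge\delta$ has loss at most $1/n$.
- Every other clean input has loss at most $\log2$.
- A flipped input has loss $\lesssim1+(W_t/\delta)\mathbf 1_{\{|\varphi|\le2W_t\}}$.

By (S1) and $p\le\Delta\le\delta$, we get $\hat{\mathcal L}(g)\lesssim\delta+p+pW_t^2/\delta\lesssim\delta$. Now (3.3) gives

$$\|f_t\|^2\lesssim W_t^{2-d}/\delta^2\le W^{2-d}/\delta^2,\qquad \hat{\mathcal L}(f_t)\lesssim\delta .$$

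Finally, Lemma C.2 gives $\mu\{y_\star f_t\le1/2\}\lesssim\delta+\Delta\le2\delta$. ∎
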